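\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I^\alpha}
\newcommand{\Ha}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\Ca}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ov}{\overline}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\ }
\def\bel{\begin{equation}\label}
\def\eeq{\end{equation}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Scaling Laws for Optimal Tree Roots\\ with Slow or Fast Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

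\begin{abstract}
This paper determines how the optimal roots of \cite{BPS}, which maximize a harvest functional minus an $\alpha$-irrigation cost in $\R^d$, depend on the diffusion coefficient $\sigma$ of the soil. Let $\beta=1-d(1-\alpha)\in\,]0,1[\,$.

As $\sigma\to0$, optimal roots converge along subsequences to a H\"older continuous density, which solves a problem without diffusion. Their payoff exceeds the limit value by an amount of exact order $\sigma^{\beta/(2-\beta)}$. They develop a microstructure at the length $\sigma^{1/(2-\beta)}$, much shorter than the diffusion length: their local averages converge strongly if and only if they are taken on a larger scale.

As $\sigma\to\infty$, the rescaled roots maximize a capacity minus the irrigation cost. Their radius grows like $\sigma^{(1-\alpha)/(1-(d-2)(1-\alpha))}$ if $d\ge3$, and like $\sigma^{1-\alpha}/\ln^2\sigma$ if $d=2$. The last section gives matching upper and lower bounds on the radius for all values of the parameters, correcting an estimate in \cite{BPS}.
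\end{abstract}

\section{Introduction}

In \cite{BSu}, Bressan and Sun described the roots of a tree by a measure $\mu$ which achieves the best balance between the nutrient it absorbs and the cost of carrying this nutrient to the trunk. Bressan, Palladino and Sun \cite{BPS} then removed the constraint on the mass of $\mu$, so that the model also selects the size of the roots. Calling $u$ the density of nutrient in a half space of $\R^d$, and $\I$ the ramified transportation cost, one has to
\bel{intro}
\hbox{maximize:}\quad \int u\,d\mu-\I(\mu),\qquad\qquad\hbox{subject to:}\quad \sigma\Delta u+f(u)-u\mu=0 .
\eeq
The paper \cite{BPS} ends with a bound on the radius of an optimal root, and with the remark that the diffusion coefficient $\sigma$ drops out of this bound.

It is then natural to ask what diffusion actually does to an optimal root. A particle of nutrient first diffuses through the soil, and then travels inside the root. At which length scale does one mechanism take over from the other? How much does the tree gain from diffusion? Is the size really insensitive to $\sigma$? We answer these questions in every dimension $d\ge2$, assuming
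\bel{beta}
1-\frac1d<\alpha<1,\qquad\qquad \beta\doteq1-d(1-\alpha),\qquad\gamma\doteq1-(d-2)(1-\alpha).
\eeq
Call $V(\sigma)$ the maximum in (\ref{intro}). There are two regimes.

\begin{itemize}
\item[(i)] As $\sigma\to0$, optimal roots and their radii converge, along subsequences, to those of a problem with a local payoff, whose value we call $V(0)$. The effect of diffusion is governed by the length
\bel{ell}
\ell_\sigma\doteq\sigma^{1/(2-\beta)}\ll\sqrt\sigma .
\eeq
We prove that $V(\sigma)-V(0)$ is bounded above and below by positive multiples of $\ell_\sigma^{\,\beta}$. For every optimal root, the mean distance covered by diffusion is of order $\ell_\sigma$. Moreover, the averages of the optimal measures at a scale $r$ converge strongly if and only if $r/\ell_\sigma\to\infty$.

\item[(ii)] As $\sigma\to\infty$, optimal roots become large, but remain small compared with the diffusion length. After a rescaling they converge, along subsequences, to maximizers of a capacity minus the irrigation cost. Their radius is of order $\sigma^{(1-\alpha)/\gamma}$ if $d\ge3$, and $\sigma^{1-\alpha}/\ln^2\sigma$ if $d=2$. Thus the bound in \cite[Proposition~5.7]{BPS}, which turns out to be sharp for bounded $\sigma$, fails for large $\sigma$.
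\end{itemize}

The length (\ref{ell}) comes from a simple balance. Cutting off the twigs of length $\ell$ saves an amount $\ell^\beta$ of the irrigation cost. It also opens gaps which the nutrient must cross, and this reduces the harvest by $\ell^2/\sigma$. The difficulty is that both terms are small corrections to a problem whose solutions are not known explicitly. We therefore need to prune an arbitrary optimal network, and to expand the harvest to second order around a density which is only known to be H\"older continuous.

Section~2 recalls the functionals and collects some a priori estimates. Section~3 deals with the case $\sigma=0$. Slow diffusion is analyzed in Section~4 (Theorems~\ref{t:gain} and \ref{t:scale}), and fast diffusion in Section~5 (Theorems~\ref{t:3} and \ref{t:2}). In Section~6 all the coefficients of the model are restored.

Ramified transport of measures was introduced in \cite{MMS,X}; a general reference is \cite{BCM}. The harvest functional goes back to \cite{BCS}. For a fixed $\sigma$ and a bounded domain, Bressan, Galtung and Sun \cite{BGS} derived necessary conditions for optimality and proved that planar optimal roots have nowhere dense support. They explain this by the efficiency of diffusion over short distances, and (i) gives a quantitative form to that explanation. Simulations with a simplified payoff can be found in \cite{BVZ}. Our problem with $\sigma=0$ is a relative of the shape optimization problem in \cite{PSX}, from which we borrow the use of Campanato estimates. The quantity $\ell^\beta$ is also the error of branched quantization at scale $\ell$, see \cite{PP}, and small branches of optimal networks are counted in \cite{BrS}. Our main tool from transport theory is an inequality of Morel and Santambrogio \cite{MS}. The functionals in (ii) are versions of the capacity of a measure \cite{DM} and of the scattering length of a potential \cite{LY}.

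\section{The functionals and some a priori estimates}

We write $\Omega\doteq\{x\in\R^d;\ x_d<0\}$ and $\Omega_0\doteq\ov\Omega\setminus\{0\}$. Integrals in $dx$ are over $\Omega$ unless otherwise stated. The closed ball of radius $t$ centered at the origin is $B_t$, its complement is $B_t^c$, and
$$R(\mu)\doteq\inf\{t>0;\ \mu(B_t^c)=0\}.$$
Besides (\ref{beta}), which implies $0<\beta<\alpha$ and $1/\alpha<d$, we always assume

\begin{itemize}
\item[{\bf (A)}] $f\in C^2([0,M])$, with $f\ge0$, $f''<0$, $f(M)=0$ and $f'(0)>0$.
\end{itemize}
The last condition, implicit in the proof of \cite[Lemma~4.1]{BPS}, means that $f$ attains its maximum at a point $u_*\in\,]0,M[\,$. Setting $k\doteq-f'(M)>0$, one has
\bel{fk}
k(M-s)-C(M-s)^2\le f(s)\le k(M-s).
\eeq
Here and below, $C$ and $c_0$ are positive constants, independent of $\sigma$, which may change from line to line.

\subsection{The irrigation cost}

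Let $\mu$ be a finite positive measure on $\R^d$ with compact support, and let $\Theta=[0,\mu(\R^d)]$. An irrigation plan is a measurable family of curves $\chi(\theta,\cdot):[0,T(\theta)]\to\R^d$, $\theta\in\Theta$, parameterized by arc length, which start at the origin and whose endpoints have distribution $\mu$. The multiplicity $|x|_\chi$ is the measure of the set of particles $\theta$ that pass through $x$. One defines
$$\I(\mu)\doteq\min_\chi\int_\Theta\int_0^{T(\theta)}|\chi(\theta,t)|_\chi^{\alpha-1}\,dt\,d\theta .$$
We shall use the following known facts.

\begin{itemize}
\item[{\bf (I1)}] (See \cite{BCM,S}.) The minimum is finite and attained. In an optimal plan almost every path is injective, and $t\mapsto|\chi(\theta,t)|_\chi$ is positive and nonincreasing on $[0,T(\theta)[\,$. The cost equals $\int|x|_\chi^\alpha\,ds$, where $ds$ is the one-dimensional Hausdorff measure. This formula remains valid if the particles are stopped at earlier times $S(\theta)\le T(\theta)$. By concavity, such a stopping lowers the cost by at least
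\bel{stop}
\alpha\int_\Theta\int_{S(\theta)}^{T(\theta)}|\chi(\theta,t)|_\chi^{\alpha-1}\,dt\,d\theta .
\eeq

\item[{\bf (I2)}] If $\mu^R$ is the image of $\mu$ under $x\mapsto Rx$, then $\I(N\mu^R)=N^\alpha R\,\I(\mu)$ for all $N,R>0$.

\item[{\bf (I3)}] Let $W(\mu,\nu)$ be the supremum of $\int\vp\,d(\mu-\nu)$ over 1-Lipschitz functions $\vp$, and let $\|\cdot\|$ be the total variation. If $\mu,\nu$ have the same mass and $\mu-\nu$ is supported in a set of diameter $r$, then
\bel{MS}
|\I(\mu)-\I(\nu)|\le C\,r^{1-\beta}\,\|\mu-\nu\|^{\alpha-\beta}\,W(\mu,\nu)^\beta\le C\,r\,\|\mu-\nu\|^\alpha .
\eeq
\end{itemize}
Indeed, by \cite{MS} the branched transport distance between probability measures on the unit cube is at most $CW^\beta$. One obtains (\ref{MS}) by applying this, after rescaling, to the positive and negative parts of $\mu-\nu$. In particular, $\I$ is weakly continuous on the finite positive measures in a fixed ball.

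As in \cite{BPS}, we allow infinite mass near the origin. Let $\M$ be the family of positive Radon measures on $\Omega_0$ with bounded support, such that $\I(\mu)\doteq\sup_{t>0}\I(\mu|_{B_t^c})<\infty$. We write $\mu_n\rightharpoonup\mu$ if the supports are uniformly bounded and $\int\vp\,d\mu_n\to\int\vp\,d\mu$ for all $\vp\in C_c(\Omega_0)$. The cost $\I$ is lower semicontinuous for this convergence.

\begin{lemma}\label{l:irr}
Let $0\ne\mu\in\M$, $0\le\mu'\le\mu$, and $0<t<s$. Then
\begin{align}
\mu(B_t^c)&\le\bigl(\I(\mu)/t\bigr)^{1/\alpha},\label{tail}\\
\I(\mu)-\I(\mu')&\ge\alpha^2\,\I(\mu)^{1-1/\alpha}\int|x|^{1/\alpha}\,d(\mu-\mu'),\label{coer}\\
\I(\mu)-\I(\mu|_{B_t})&\ge\frac{(s-t)^2}{2s}\,\mu(B_s^c)^\alpha .\label{cut}
\end{align}
\end{lemma}

\begin{proof}
{\bf 1.} By approximation we can assume that $\mu$ is finite. The bound (\ref{tail}) is \cite[Lemma~2.6]{BPS}, and for (\ref{coer}) we argue as in \cite[Section~3]{BPS}. Let $\chi$ be an optimal plan. Since the multiplicity decreases along the paths, $|x|_\chi^\alpha\,|x|\le\I(\mu)$. A particle ending at $x$ thus satisfies
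$$\int_0^{T(\theta)}|\chi(\theta,t)|_\chi^{\alpha-1}dt\ge\I(\mu)^{1-1/\alpha}\int_0^{|x|}r^{1/\alpha-1}\,dr .$$
Now use (\ref{stop}), stopping at time zero a portion of the particles whose endpoints have distribution $\mu-\mu'$.

\step2 Project all paths onto $B_t$. The new plan irrigates a measure $\ge\mu|_{B_t}$. Multiplicities do not decrease, and lengths near a point $x\notin B_t$ are multiplied by at most $t/|x|$. By the coarea formula, the cost drops by at least
$$\int_{B_t^c}\Bigl(1-\frac t{|x|}\Bigr)|x|_\chi^\alpha\,ds\ge\int_t^s\Bigl(1-\frac tr\Bigr)\sum_{|x|=r}|x|_\chi^\alpha\,dr .$$
Every particle ending outside $B_s$ crosses each of these spheres. By subadditivity of the power $\alpha$, the sum is $\ge\mu(B_s^c)^\alpha$. This yields (\ref{cut}).
\end{proof}

By (\ref{tail}), a sequence in $\M$ with bounded costs and bounded radii has a convergent subsequence. The next lemma gives the convergence of the radii.

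\begin{lemma}\label{l:rad}
Let $\mu_n\rightharpoonup\mu$. Assume that for each $t_0>R(\mu)$ there is a constant $C$ such that, for all large $n$,
\bel{radh}
\I(\mu_n)-\I(\mu_n|_{B_t})\le C\,\mu_n(B_t^c)\qquad\hbox{for all }t\ge t_0 .
\eeq
Then $R(\mu_n)\to R(\mu)$.
\end{lemma}

\begin{proof}
Clearly $\liminf R(\mu_n)\ge R(\mu)$. Fix $t_0>R(\mu)$ and set $a_n(t)\doteq\mu_n(B_t^c)$, so that $a_n(t_0)\to0$. Since the supports are uniformly bounded, (\ref{cut}) and (\ref{radh}) give
$$a_n(s)\le C(s-t)^{-2/\alpha}a_n(t)^{1/\alpha}\qquad\hbox{for } t_0\le t<s.$$
As $1/\alpha>1$, Stampacchia's iteration \cite[Chapter~II, Lemma~B.1]{KS} shows that $a_n$ vanishes at the point $t_0+Ca_n(t_0)^{(1-\alpha)/2}$. Hence $\limsup R(\mu_n)\le t_0$.
\end{proof}

\subsection{The harvest functional}

Let $\M_0\subset\M$ consist of the measures that vanish on sets of zero capacity. Sobolev functions are identified with their quasi-continuous representatives.

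\begin{definition}
Given $\sigma>0$, a pair $(u,\mu)$ is {\it admissible} if $\mu\in\M_0$, $u\in H^1_{loc}(\ov\Omega)$, $0\le u\le M$, $u(x)\to M$ as $|x|\to\infty$, the harvest $\Ha(u,\mu)\doteq\int u\,d\mu$ is finite, and
\bel{weak}
\sigma\int\nabla u\cdot\nabla\vp\,dx+\int u\vp\,d\mu=\int f(u)\vp\,dx\qquad\hbox{for all }\vp\in C_c^\infty(\R^d).
\eeq
\end{definition}

\begin{itemize}
\item[{\bf (OPR$_\sigma$)}] {\it Maximize $\Ha(u,\mu)-\I(\mu)$ among all admissible pairs.}
\end{itemize}

By \cite[Theorem~4.7]{BPS} the maximum $V(\sigma)$ is attained. We also use two consequences of the method of sub- and supersolutions, see \cite{BCS,BSu} and \cite[Section~4]{BPS}. For measures of infinite mass they follow by a monotone limit, as in the proof of the theorem just quoted.

\begin{itemize}
\item[{\bf (H1)}] Every $\mu\in\M_0$ belongs to an admissible pair. If $(u,\mu)$ is admissible and $0\le\mu'\le\mu$, there is an admissible pair $(u',\mu')$ with $u'\ge u$.

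\item[{\bf (H2)}] By the barrier in the proof of \cite[Lemma~4.1]{BPS} and interior gradient estimates,
\bel{decay}
M-u(x)+\sqrt\sigma\,|\nabla u(x)|\le Ce^{-c_0(|x|-R(\mu))/\sqrt\sigma}\qquad\hbox{for }|x|\ge R(\mu)+\sqrt\sigma .
\eeq
\end{itemize}
Therefore (\ref{weak}) extends to all bounded $\vp\in H^1_{loc}(\ov\Omega)$ with $\nabla\vp\in L^2+L^\infty$. Taking $\vp=1$ one finds $\Ha(u,\mu)=\int f(u)\,dx$.

\begin{lemma}\label{l:harv}
Let $(u,\mu)$ be admissible. For every bounded Lipschitz function $\phi$ with $1-\phi\in H^1(\Omega)$,
\bel{var}
\Ha(u,\mu)\le M\left(\int\bigl(\sigma|\nabla\phi|^2+k(1-\phi)^2\bigr)dx+\int\phi^2\,d\mu\right).
\eeq
If $(u',\mu')$ is as in (H1), then
\bel{marg}
\Ha(u,\mu)-\Ha(u',\mu')\le\frac1{u_*}\int uu'\,d(\mu-\mu').
\eeq
\end{lemma}

\begin{proof}
{\bf 1.} We use Picone's inequality $\nabla w\cdot\nabla(\phi^2/w)\le|\nabla\phi|^2$, valid for $w>0$. Given $\delta>0$, set $w\doteq(u+\delta)/(M+\delta)$. The test function $\phi^2/w$ gives
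$$\int f(u)\frac{\phi^2}w\,dx\le(M+\delta)\left(\sigma\int|\nabla\phi|^2dx+\int\phi^2d\mu\right).$$
Moreover $0\le f(u)\le k(M+\delta)(1-w)$ and $(1-w)(1-\phi^2/w)\le(1-\phi)^2$. Hence
$$\int f(u)\Bigl(1-\frac{\phi^2}w\Bigr)dx\le k(M+\delta)\int(1-\phi)^2dx .$$
Adding and letting $\delta\to0$, we get (\ref{var}).

\step2 Testing each of the two equations with the solution of the other one, we find
$$\int\bigl(f(u)u'-f(u')u\bigr)dx=\int uu'\,d(\mu-\mu').$$
The integrand on the left is nonnegative by concavity, and it is also $\ge u'(f(u)-f(u'))$. Since $u\le u'$, the inequality $f(u)>f(u')$ forces $u'>u_*$. The integrand is thus always $\ge u_*(f(u)-f(u'))$, proving (\ref{marg}).
\end{proof}

\begin{lemma}\label{l:apriori}
Every optimal pair for (OPR$_\sigma$) satisfies
\begin{gather}
\I(\mu)-\I(\mu|_{B_t})\le M\mu(B_t^c)\qquad\hbox{for all }t>0,\label{ap1}\\
R(\mu)\le C\,\I(\mu)^{1-\alpha},\qquad\qquad\I(\mu)\le\Ha(u,\mu)\le C(1+\sigma^{1/\gamma}).\label{ap2}
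\end{gather}
\end{lemma}

\begin{proof}
By (H1), removing the mass outside $B_t$ lowers the harvest by at most $M\mu(B_t^c)$. This proves (\ref{ap1}), and the bound on $R(\mu)$ then follows from (\ref{coer}). Comparison with the zero measure gives $\I(\mu)\le\Ha\doteq\Ha(u,\mu)$. In (\ref{var}), take $\phi=0$ on $B_t$, $\phi=1$ outside $B_{2t}$, and $\phi$ affine in $|x|$ in between. By (\ref{tail}),
\bel{ap3}
\Ha\le C(\sigma t^{d-2}+t^d)+M(\Ha/t)^{1/\alpha}.
\eeq
For $t=(2M)^\alpha\Ha^{1-\alpha}$ the last term equals $\Ha/2$. Hence $\Ha\le C(\sigma\Ha^{1-\gamma}+\Ha^{1-\beta})$, which completes the proof.
\end{proof}

\section{The problem without diffusion}

When $\sigma=0$ and $\mu$ has a density $m$, the equation in (\ref{intro}) becomes $q(u)=m$, where $q(s)\doteq f(s)/s$. Observe that
\bel{qq}
-s^2q'(s)=f(s)-sf'(s)=f(0)-\int_0^stf''(t)\,dt\ge c_0s^2 .
\eeq
Let $m_*\doteq q(u_*)$ and let $U:[0,m_*]\to[u_*,M]$ be the inverse of $q$. Densities larger than $m_*$ are of no use, so we define the local harvest as
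$$h(m)\doteq mU(m)=f(U(m))\quad\hbox{if }m\le m_*,\qquad\qquad h(m)\doteq f(u_*)\quad\hbox{if }m\ge m_* .$$
For $m\le m_*$, evaluating $f$ and $q$ at $s=U(m)$, one computes
$$h'(m)=\frac{-s^2f'}{f-sf'},\qquad\qquad h''(m)=\frac{-2sf'(f-sf')-s^2ff''}{q'\,(f-sf')^2}.$$
The two terms in the last numerator are nonnegative and never vanish together. Thus $h$ is $C^1$, concave and nondecreasing, with $h'(0)=M$, and $h''\le-c_0$ on $[0,m_*]$.

\begin{itemize}
\item[{\bf (OPR$_0$)}] {\it Maximize $\int h(m)\,dx-\I(m)$ among all bounded densities $m\ge0$ on $\Omega$ with bounded support.}
\end{itemize}

\begin{proposition}\label{p:0}
The problem (OPR$_0$) has an optimal solution, and its value $V(0)$ is positive. Every optimal $m$ satisfies $m\le m_*$, and is H\"older continuous on $\ov\Omega$ with exponent
\bel{eta}
\eta\doteq\frac\beta{2-\alpha}>\frac\beta{2-\beta}.
\eeq
\end{proposition}

\begin{proof}
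{\bf 1.} By (I2), the density equal to $m_*$ on $B_r\cap\Omega$ has payoff $c_0r^d-Cr^{d+\beta}$. This is positive for small $r$.

If $m$ has a nonnegative payoff, then $\Ha=\int h(m)\,dx$ satisfies (\ref{ap3}) with $\sigma=0$. Hence $\I(m)\le C$. By (\ref{coer}) there is a fixed radius $t$ such that replacing $m$ with $\min\{m,m_*\}\mathbf 1_{B_t}$ strictly increases the payoff, unless it leaves $m$ unchanged. Existence now follows from weak$^*$ compactness, the concavity of $h$ and the continuity of $\I$.

\step2 Let $m$ be optimal, and let $A$ be the intersection of $\Omega$ with a ball of radius $r$ centered in $\ov\Omega$. Call $\bar m$ and $\delta$ the averages on $A$ of $m$ and of $|m-\bar m|$. Replace $m$ by $\bar m$ on $A$. By uniform concavity the harvest increases by at least $c_0r^d\delta^2$. By (\ref{MS}) the cost increases by at most $Cr(r^d\delta)^\alpha$. Optimality gives $\delta\le Cr^\eta$, and we conclude by Campanato's characterization of H\"older functions.
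\end{proof}

The next lemma describes the pruning of an optimal network. It assumes neither regularity of the density nor a lower bound on it.

\begin{lemma}\label{l:prune}
Let $m\ge0$ be a nonzero bounded density on $\Omega$, with bounded support. There are constants $c_0,C$, depending on $m$, such that for every small $\ell>0$ one can find a density $0\le\rho\le C$ on $\Omega$, with $R(\rho)\le R(m)+1$ and
\begin{gather}
\I(\rho)\le\I(m)-c_0\ell^\beta,\label{pr1}\\
\Bigl|\int(\rho-m)\vp\,dx\Bigr|\le C\ell\,\|\nabla\vp\|_{L^2}\qquad\hbox{for all }\vp\in H^1_{loc}(\ov\Omega).\label{pr2}
\end{gather}
\end{lemma}

\begin{proof}
{\bf 1.} Let $\chi$ be an optimal plan for $m$. After a projection, we can assume that its paths stay in the convex set $\ov\Omega\cap B_{R(m)}$. For $\delta>0$, let $S_\delta(\theta)$ be the time at which the multiplicity along the path $\theta$ falls below $\delta$, with $S_\delta=T$ if this never happens. The cost of the thin part of the network is
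$$E(\delta)\doteq\int_{\{|x|_\chi<\delta\}}|x|_\chi^\alpha\,ds=\int_\Theta\int_{S_\delta}^T|\chi(\theta,t)|_\chi^{\alpha-1}dt\,d\theta\ge\delta^{\alpha-1}\int_\Theta(T-S_\delta)\,d\theta .$$
Stopping all particles at the times $S_\delta$, we irrigate a measure $\nu_\delta$ such that
$$\I(\nu_\delta)\le\I(m)-E(\delta),\qquad\qquad W(\nu_\delta,m)\le\delta^{1-\alpha}E(\delta).$$
By (\ref{MS}) this implies $E(\delta)\le C(\delta^{1-\alpha}E(\delta))^\beta$. Since $1-\beta=d(1-\alpha)$, for all $\delta>0$ we obtain
\bel{thin}
E(\delta)\le C\delta^{\beta/d},\qquad\qquad\int_\Theta(T-S_\delta)\,d\theta\le C\delta^{1/d}.
\eeq

\step2 Now fix $\delta=\ell^d$ and write $S=S_\delta$. Let $\Gamma$ be the union of the origin and of the arcs $\chi(\theta,[0,S(\theta)[\,)$, for the particles satisfying (I1). This is a connected subset of $\{|x|_\chi\ge\delta\}$. Its length is at most
$$\sum_{j\ge0}(2^j\delta)^{-\alpha}E(2^{j+1}\delta)\le C\sum_{j\ge0}(2^j\delta)^{\frac1d-1}\le C\ell^{1-d}.$$
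Partition $\ov\Omega$ into a grid of cubes with side $r\le\ell$. By connectedness, the number of cubes that meet $\ov\Gamma$ is
\bel{Nr}
N(r)\le C\ell^{1-d}/r .
\eeq
In particular, the $r$-neighborhood of $\ov\Gamma$ has volume $\le C(r/\ell)^{d-1}$. Since $m$ is bounded, there is $\ve_0>0$ such that at most one quarter of the particles end within distance $\ve_0\ell$ of $\ov\Gamma$. By (\ref{thin}) there is a constant $A$ such that at most one quarter of them have $T-S>A\ell$. Hence the set
$$\Theta'\doteq\{\theta;\ \ve_0\ell\le T(\theta)-S(\theta)\le A\ell\}$$
contains at least half of the particles, with $\ve_0$ and $A$ independent of $\ell$.

\step3 Stop the particles of $\Theta'$ at the time $S$, and leave the others unchanged. The new plan irrigates a measure $m'+\nu$, where $m'\le m$ and $\nu$ is supported on $\ov\Gamma$. By (\ref{stop}),
$$\I(m)-\I(m'+\nu)\ge\alpha\,\ell^{d(\alpha-1)}\,\ve_0\ell\ \mathrm{meas}(\Theta')\ge c_1\ell^\beta$$
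for some $c_1>0$. Next, take the grid with side $\ve\ell$, and spread the mass $\nu(Q)$ uniformly over each cube $Q$. Call $\rho$ the sum of $m'$ and of this density. Using (\ref{MS}) on one cube at a time, then H\"older's inequality and (\ref{Nr}), we get
$$\I(\rho)-\I(m'+\nu)\le C\ve\ell\sum_Q\nu(Q)^\alpha\le C\ve\ell\,N(\ve\ell)^{1-\alpha}\le C\ve^\alpha\ell^\beta .$$
A small fixed $\ve$ thus yields (\ref{pr1}).

\step4 The density $\rho$ is obtained from $m$ by moving each particle a distance $\le C\ell$. In particular $\nu(Q)\le C\ell^d$, so that $\rho\le C$. We deduce (\ref{pr2}), which is a variant of an estimate in \cite{Loe}. Extend $\vp$ to $\R^d$ by even reflection and let $g$ be the maximal function of $|\nabla\vp|$. For $x,y$ outside a null set one has $|\vp(x)-\vp(y)|\le C|x-y|(g(x)+g(y))$, see \cite{H}. Integrating over the particles,
$$\Bigl|\int(\rho-m)\vp\,dx\Bigr|\le C\ell\int(\rho+m)g\,dx\le C\ell\,\|\nabla\vp\|_{L^2},$$
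by the $L^2$ bound for the maximal operator.
\end{proof}

\section{Optimal roots with slow diffusion}

We first estimate the harvest of the pruned root. The first order terms in its expansion would be larger than the gain we are looking for. They are removed by an approximate form of the adjoint function of \cite{BGS}.

\begin{lemma}\label{l:exp}
Let $m$ be optimal for (OPR$_0$), let $\rho$ be as in Lemma~\ref{l:prune}, and let $(u,\rho)$ be admissible for some $\sigma\le1$. Then
$$\Ha(u,\rho)\ge\int h(m)\,dx-C\mathcal E,\qquad\qquad\mathcal E\doteq\sigma^\eta+\frac{\ell^2}\sigma .$$
\end{lemma}

\begin{proof}
{\bf 1.} Set $u_0\doteq U(m)$. Mollifying its even extension at the scale $\sqrt\sigma$, by Proposition~\ref{p:0} we obtain a function $v$ with
\bel{vv}
u_*\le v\le M,\qquad\qquad|v-u_0|+\sqrt\sigma\,|\nabla v|\le C\sigma^{\eta/2},
\eeq
and $v=u_0=M$ outside a fixed ball. Since $\rho$ is bounded, $\inf u>0$ by the strong maximum principle. As in \cite{BO}, we test (\ref{weak}) with $u-v^2/u$. By Picone's inequality,
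$$\sigma\int|\nabla u|^2dx\le\sigma\int|\nabla v|^2dx+\int\bigl(q(u)-\rho\bigr)(u^2-v^2)\,dx .$$
Write $q(u)-\rho=[q(u)-q(v)]+[q(v)-q(u_0)]+[m-\rho]$. Using (\ref{qq}), (\ref{vv}) and (\ref{pr2}) for these three terms, we bound the last integral by
$$-c_0\|u-v\|_{L^2}^2+C\sigma^{\eta/2}\|u-v\|_{L^2}+C\ell\bigl(\|\nabla u\|_{L^2}+\|\nabla v\|_{L^2}\bigr).$$
Young's inequality and (\ref{vv}) now give
\bel{en}
\sigma\|\nabla u\|_{L^2}^2+\|u-u_0\|_{L^2}^2\le C\mathcal E .
\eeq

\step2 The function $\Psi\doteq q/(q-f')$ is $C^1$ on $[u_*,M]$ and vanishes at $M$. Hence $\psi\doteq\Psi(v)$ is supported in a fixed ball, and $\sigma\|\nabla\psi\|_{L^2}^2\le C\mathcal E$. Testing (\ref{weak}) with $\psi$, we can write
$$\Ha(u,\rho)=\int\bigl[(1-\psi)mu+\psi f(u)\bigr]dx+\int(1-\psi)u\,(\rho-m)\,dx-\sigma\int\nabla u\cdot\nabla\psi\,dx .$$
By (\ref{pr2}) and (\ref{en}), the last two terms are $O(\mathcal E)$. At each point $x$, the function $s\mapsto(1-\psi)ms+\psi f(s)$ takes the value $h(m)$ at $s=u_0$. Its derivative there is
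$$\bigl(m-f'(u_0)\bigr)\bigl(\Psi(u_0)-\Psi(v)\bigr)=O(\sigma^{\eta/2}).$$
By Taylor's formula and (\ref{en}), the first integral equals $\int h(m)\,dx+O(\mathcal E)$.
\end{proof}

We can now state the first main result. Recall that $\ell_\sigma=\sigma^{1/(2-\beta)}$.

\begin{theorem}\label{t:gain}
There is a constant $C$, depending only on $d,\alpha,f$, such that for all sufficiently small $\sigma>0$
\bel{gain}
C^{-1}\sigma^{\frac\beta{2-\beta}}\le V(\sigma)-V(0)\le C\,\sigma^{\frac\beta{2-\beta}}.
\eeq
Moreover, every optimal pair $(u,\mu)$ for (OPR$_\sigma$) satisfies
\bel{flux}
C^{-1}\ell_\sigma\le\int\sigma|\nabla u|\,dx\le C\,\ell_\sigma .
\eeq
\end{theorem}

The flux $-\sigma\nabla u$ carries the nutrient from where it is produced to where it is absorbed. Since the total amount of nutrient is of order one, (\ref{flux}) says that the mean distance covered in the soil is of order $\ell_\sigma$.

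\begin{proof}
{\bf 1.} Fix an optimal $m$ for (OPR$_0$), and apply Lemmas~\ref{l:prune} and \ref{l:exp} with $\ell=\ve\ell_\sigma$. Since $\ell_\sigma^2/\sigma=\ell_\sigma^\beta$, we find
$$V(\sigma)\ge V(0)+(c_0\ve^\beta-C\ve^2)\,\ell_\sigma^\beta-C\sigma^\eta .$$
By (\ref{eta}), $\sigma^\eta=o(\ell_\sigma^\beta)$. Choosing $\ve$ small, we obtain the lower bound in (\ref{gain}).

\step2 Let $(u,\mu)$ be optimal, with $\sigma\le1$. By (\ref{ap2}), $\I(\mu)\le\Ha(u,\mu)\le C$ and $R(\mu)\le R_1$ for a fixed $R_1$. Set $D\doteq\ov\Omega\cap B_{R_1+1}$. By (\ref{decay}),
\bel{out}
\int_{\Omega\setminus D}\bigl(f(u)+|\nabla u|\bigr)dx\le C\sigma .
\eeq
To construct a competitor for (OPR$_0$) we would like to divide the equation by $u$, as is customary for logistic equations \cite{Lou}. Since $u$ may be small, we use the function
$$g(s)\doteq\frac1s\quad\hbox{if }s\ge u_*,\qquad\qquad g(s)\doteq\frac{2u_*-s}{u_*^2}\quad\hbox{if }s\le u_* .$$
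On $[0,M]$ it is $C^1$ and positive, and it satisfies
\bel{gg}
sg(s)\le1,\qquad g'(s)\le-M^{-2},\qquad h\bigl(f(s)g(s)\bigr)\ge f(s).
\eeq
The last relation is an equality for $s\ge u_*$. For $s<u_*$ it follows by choosing $s'\ge u_*$ with $f(s')=f(s)$ and observing that $g(s)\ge g(s')$.

Define the measure $\tilde\mu\doteq ug(u)\mu\le\mu$, whose mass is $\le C\Ha(u,\mu)\le C$. For any bounded Lipschitz $\vp$, the test function $g(u)\vp$ gives
\bel{id}
\int\vp\,d\tilde\mu=\int\vp\,\bigl[f(u)g(u)+\sigma|g'(u)|\,|\nabla u|^2\bigr]dx-\sigma\int g(u)\nabla u\cdot\nabla\vp\,dx .
\eeq
Let $\Pi$ be the projection onto the convex set $D$, and let $\hat\mu$ be the image under $\Pi$ of the density in square brackets. Using (\ref{id}) with $\vp\circ\Pi$, we see that $\tilde\mu$ and $\hat\mu$ have the same mass, and that
\bel{WF}
W(\tilde\mu,\hat\mu)\le CF,\qquad\qquad F\doteq\int\sigma|\nabla u|\,dx .
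\eeq

\step3 Our competitor is $m_\sigma\doteq f(u)g(u)\mathbf 1_D\le\hat\mu$. Consider the nonnegative quantities
$$X\doteq\int|x|^{1/\alpha}d(\mu-\tilde\mu)+\int|x|^{1/\alpha}d(\hat\mu-m_\sigma),\qquad Y\doteq V(0)-\int h(m_\sigma)\,dx+\I(m_\sigma).$$
By (\ref{out}) and (\ref{gg}), $\Ha(u,\mu)\le\int h(m_\sigma)\,dx+C\sigma$. Since the costs of $\mu$ and $\hat\mu$ are bounded, (\ref{coer}) gives
$$\I(\mu)-\I(\tilde\mu)+\I(\hat\mu)-\I(m_\sigma)\ge c_0X .$$
Combining these two inequalities, and then using (\ref{MS}) and (\ref{WF}), we arrive at
\bel{key}
V(\sigma)-V(0)+Y+c_0X\le\I(\hat\mu)-\I(\tilde\mu)+C\sigma\le CF^\beta+C\sigma .
\eeq

\step4 On $D$ we have $\hat\mu-m_\sigma\ge\sigma M^{-2}|\nabla u|^2$, and $|x|^{-1/\alpha}$ is integrable because $1/\alpha<d$. The Cauchy--Schwarz inequality and (\ref{out}) yield
\bel{FX}
F\le C\sqrt{\sigma X}+C\sigma .
\eeq
By Young's inequality, $CF^\beta\le\frac12c_0X+C\ell_\sigma^\beta$. Inserting this in (\ref{key}) proves the upper bound in (\ref{gain}). Since $V(\sigma)\ge V(0)$, it also shows that
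\bel{XY}
X+Y\le C\ell_\sigma^\beta .
\eeq
Then (\ref{FX}) gives $F\le C\ell_\sigma$. Finally, by (\ref{key}) and step {\bf 1}, for small $\sigma$ we have
\bel{gap}
\I(\hat\mu)-\I(\tilde\mu)\ge c_0\ell_\sigma^\beta,
\eeq
and therefore $F\ge c_0\ell_\sigma$.
\end{proof}

The next theorem shows that the length $\ell_\sigma$ can be read off from the root itself. Let $J\ge0$ be a Lipschitz function on $\R^d$ with compact support and integral one, whose Fourier transform has no zeros. An example is $J(x)=\prod_i\frac32(1-|x_i|)_+^2$. Set $J_r(x)\doteq r^{-d}J(x/r)$.

\begin{theorem}\label{t:scale}
Let $\sigma_n\to0$ and let $(u_n,\mu_n)$ be optimal for (OPR$_{\sigma_n}$). After passing to a subsequence, there is an optimal solution $m$ of (OPR$_0$) such that
$$\mu_n\rightharpoonup m,\qquad\qquad R(\mu_n)\to R(m)>0 .$$
Moreover, extending $m$ by zero outside $\Omega$, for every sequence $r_n\to0$ one has
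\bel{iff}
J_{r_n}*\mu_n\to m\quad\hbox{in }L^1_{loc}(\R^d\setminus\{0\})\qquad\Longleftrightarrow\qquad\frac{r_n}{\ell_{\sigma_n}}\to\infty .
\eeq
\end{theorem}

\begin{proof}
{\bf 1.} We write $\ell_n,m_n,\tilde\mu_n,\hat\mu_n$ for the objects in the previous proof. The densities $m_n$ are uniformly bounded and supported in $D$. By (\ref{XY}) they form a maximizing sequence for (OPR$_0$). A subsequence thus converges weakly$^*$ to an optimal $m$, and $\int h(m_n)\,dx\to\int h(m)\,dx$. Since $m\le m_*$, we have
$$h(m)+h'(m)(m_n-m)-h(m_n)\ge c_0\bigl(\min\{m_n,m_*\}-m\bigr)^2 .$$
Hence $\min\{m_n,m_*\}\to m$ in $L^2$. As $\int m_n\,dx\to\int m\,dx$, it follows that $m_n\to m$ in $L^1$.

\step2 By (\ref{XY}), the masses of $\mu_n-\tilde\mu_n$ and of $\hat\mu_n-m_n$ outside any neighborhood of the origin tend to zero. Every weak limit of the finite measures $\hat\mu_n$ thus has the form $m+a\delta_0$. By (\ref{WF}) it is also a limit of the $\tilde\mu_n$. For any test function $\vp\ge0$, by (\ref{weak}) and (\ref{flux}),
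$$\int\vp\,d\tilde\mu_n\le C\int\vp u_n\,d\mu_n\le C\int\vp\,dx+o(1).$$
Therefore $a=0$, and $\|\hat\mu_n-m\|\to0$. This proves that $\mu_n\rightharpoonup m$. The radii converge by (\ref{ap1}) and Lemma~\ref{l:rad}.

\step3 Set $\tau_n\doteq\tilde\mu_n-\hat\mu_n$. By the previous step, $J_{r_n}*\hat\mu_n\to m$ in $L^1$, while $J_{r_n}*(\mu_n-\tilde\mu_n)\to0$ in $L^1$ away from the origin. Moreover $\limsup_n|\tau_n|(B_t)\le Ct^d$. The left hand side of (\ref{iff}) is thus equivalent to
\bel{tau}
\|J_{r_n}*\tau_n\|_{L^1(\R^d)}\to0 .
\eeq
By (\ref{WF}) and (\ref{flux}), this norm is at most $\|\nabla J_{r_n}\|_{L^1}W(\tilde\mu_n,\hat\mu_n)\le C\ell_n/r_n$. This proves one implication.

\step4 Conversely, suppose that (\ref{tau}) holds while $r_n\le A\ell_n$ along a subsequence. Fix $\ve>0$. Since the Fourier transform of $J$ has no zeros, by Wiener's theorem \cite[Chapter~9]{Ru} the function $J_\ve$ is an $L^1$ limit of linear combinations of translates of $J$. Rescale these approximations by $r_n$. As $\|\tau_n\|\le C$, from (\ref{tau}) we deduce that $\|J_{\ve r_n}*\tau_n\|_{L^1}\to0$.

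Convolution with $J_{\ve r_n}$ moves mass by at most $C\ve r_n$, and does not increase the distance $W$ between two measures. Three applications of (\ref{MS}) give
$$\I(\hat\mu_n)-\I(\tilde\mu_n)\le C(\ve A\ell_n)^\beta+C\,\|J_{\ve r_n}*\tau_n\|_{L^1}^{\alpha-\beta}\,\ell_n^\beta .$$
For $\ve$ small and $n$ large, this contradicts (\ref{gap}).
\end{proof}

\section{Optimal roots with fast diffusion}

Given a length $R>0$, we change variables by
\bel{resc}
x=Ry,\qquad\mu=\sigma R^{d-2}\nu^R,\qquad\ve\doteq R/\sqrt\sigma,\qquad\omega\doteq\sqrt k\,\ve .
\eeq
Keeping the name $u$ for the solution, the equation becomes $\Delta u+\ve^2f(u)-u\nu=0$. The payoff becomes
\bel{pay}
\sigma R^{d-2}\,\Ha(u,\nu)-(\sigma R^{d-2})^\alpha R\;\I(\nu),\qquad\qquad\Ha(u,\nu)=\int u\,d\nu=\ve^2\int f(u)\,dy .
\eeq
The estimate (\ref{marg}) keeps its form, while (\ref{var}) reads
\bel{Q}
\Ha(u,\nu)\le MQ(\phi),\qquad\qquad Q(\phi)\doteq\int\bigl(|\nabla\phi|^2+\omega^2(1-\phi)^2\bigr)dy+\int\phi^2d\nu .
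\eeq
Testing the equation with $M-u$, we also find
\bel{Mu}
M\,\Ha(u,\nu)=\int\bigl(|\nabla u|^2+\ve^2f(u)(M-u)\bigr)dy+\int u^2d\nu .
\eeq

To describe the limit problem, let $\Sigma\doteq\{y\in\Omega;\ |y|=1\}$ and set
$$\F(z,\nu)\doteq\begin{cases}\displaystyle\int|\nabla z|^2dy+\int(1-z)^2d\nu&\hbox{if }d\ge3,\\[3mm]
\displaystyle\int|\nabla z|^2dy-2\int_\Sigma z\,ds+\int\bigl(\ln_+|y|+z\bigr)^2d\nu&\hbox{if }d=2.\end{cases}$$
Let $\mathcal Z$ be the set of Lipschitz functions $z$ with compact support in $\ov\Omega$ for which the last integrand vanishes near the origin. Define $\Ca(\nu)\doteq\inf_{z\in\mathcal Z}\F(z,\nu)$. For $d\ge3$ this is the capacity of the measure $\nu$. For $d=2$ it is a renormalized capacity, with values in $[-\infty,\infty[\,$, and $\exp(\Ca(\nu)/\pi)$ plays the role of a scattering length.

\begin{itemize}
\item[{\bf (OPR$_\infty$)}] {\it Maximize $M\,\Ca(\nu)-\I(\nu)$ among all $\nu\in\M$.}
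\end{itemize}
We call $V_\infty$ the supremum. By the next lemma, it does not change if $\M$ is replaced by $\M_0$.

\begin{lemma}\label{l:cap}
Write $\nu\in\M$ as $\nu_0+\nu_s$, where $\nu_0\in\M_0$ and $\nu_s$ is concentrated on a set of zero capacity. Then $\Ca(\nu)\le\F(z,\nu_0)$ for every bounded $z\in H^1(\Omega)$. In particular $\Ca(\nu)=\Ca(\nu_0)$.
\end{lemma}

\begin{proof}
Let $p=1-z$ if $d\ge3$, and $p=\ln_+|y|+z$ if $d=2$. For a compact set $K$ of zero capacity, there are Lipschitz functions $0\le\zeta_j\le1$, supported in a fixed ball, which equal 1 near $K$ and tend to zero in $H^1$. Replacing $p$ by $(1-\zeta_j)p$ does not increase $p^2$, and changes $z$ by a term which tends to zero in $H^1$.

Do this first with $K=\{0\}$. Then only a finite part of $\nu$ is involved. Next, mollify $z$ and cut it off at infinity. This gives functions in $\mathcal Z$ which converge boundedly, in $H^1$, and (along a subsequence) $\nu_0$-almost everywhere. Finally, repeat the first operation with a set $K$ which carries all but an arbitrarily small amount of the relevant part of $\nu_s$.
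\end{proof}

\begin{theorem}\label{t:3}
Let $d\ge3$ and $R_\sigma\doteq\sigma^{(1-\alpha)/\gamma}$. Then
$$\lim_{\sigma\to\infty}\sigma^{-1/\gamma}\,V(\sigma)=V_\infty\in\,]0,\infty[\,.$$
Let $\sigma_n\to\infty$, let $\mu_n$ be optimal for (OPR$_{\sigma_n}$), and define $\nu_n$ by (\ref{resc}) with $R=R_{\sigma_n}$. After passing to a subsequence, there is an optimal solution $\nu$ of (OPR$_\infty$) such that
\bel{conv}
\nu_n\rightharpoonup\nu,\qquad\qquad R(\mu_n)/R_{\sigma_n}\to R(\nu)\in\,]0,\infty[\,.
\eeq
\end{theorem}

\begin{proof}
{\bf 1.} For $R=R_\sigma$ we have $\ve^2=\sigma^{-\beta/\gamma}$, and (\ref{pay}) equals $\sigma^{1/\gamma}(\Ha(u,\nu)-\I(\nu))$. For any $\nu\in\M_0$, (\ref{Mu}) and Lemma~\ref{l:cap} give $\Ha(u,\nu)\ge M\F(1-u/M,\nu)\ge M\Ca(\nu)$. Hence
\bel{low3}
V(\sigma)\ge\sigma^{1/\gamma}\,V_\infty\qquad\hbox{for all }\sigma>0 .
\eeq
If $\nu$ is the Lebesgue measure on $B_1\cap\Omega$, then $\Ca(\nu)>0$ by Sobolev's inequality. The measure $r^{d-2}\nu^r$ has the limit payoff $r^{d-2}(M\Ca(\nu)-r^\gamma\I(\nu))$. Taking $r$ small shows that $V_\infty>0$.

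\step2 By (\ref{ap2}), both $\I(\nu_n)$ and $R(\nu_n)$ are bounded. We can thus assume that $\nu_n\rightharpoonup\nu$. For $z\in\mathcal Z$, the choice $\phi=1-z$ in (\ref{Q}) gives $\limsup\Ha(u_n,\nu_n)\le M\F(z,\nu)$. By lower semicontinuity of the cost,
$$\limsup_n\sigma_n^{-1/\gamma}V(\sigma_n)\le M\Ca(\nu)-\I(\nu)<\infty .$$
Together with (\ref{low3}), this shows that $\nu$ is optimal and that the values converge. Since $V_\infty>0$, we have $\nu\ne0$. The measures $\nu_n$ still satisfy (\ref{ap1}), so their radii converge by Lemma~\ref{l:rad}.
\end{proof}

\subsection{The planar case}

When $d=2$, the leading term of the harvest does not depend on the root at all, and the size is selected at the next order. Let $I_0,K_0$ be the modified Bessel functions. For small $\omega$, define
$$L\doteq I_0(\omega)K_0(\omega)=\ln(1/\omega)+O(1),\qquad G(y)\doteq I_0\bigl(\omega\min\{|y|,1\}\bigr)\,K_0\bigl(\omega\max\{|y|,1\}\bigr).$$
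Then $G=L$ on $\Sigma$, and $\int(\nabla G\cdot\nabla z+\omega^2Gz)\,dy=\int_\Sigma z\,ds$ for all $z\in H^1(\Omega)$. Hence $\int(|\nabla G|^2+\omega^2G^2)\,dy=\pi L$, and
\bel{QQ}
L^2\,Q\Bigl(\frac{L-G+z}L\Bigr)=\pi L+\int\bigl(|\nabla z|^2+\omega^2z^2\bigr)dy-2\int_\Sigma z\,ds+\int(L-G+z)^2d\nu .
\eeq
We recall that $0<-sK_0'(s)\le1$ and $K_0(s)\ge-\ln s$ for all $s>0$. By the expansions of $I_0$ and $K_0$ at the origin, the function $P\doteq L-G-\ln_+|y|$ satisfies
\bel{P}
P=0\quad\hbox{on }\Sigma,\qquad\qquad|P|+|\nabla P|=O(\omega^2L)\quad\hbox{on bounded sets}.
\eeq

\begin{lemma}\label{l:2d}
Let $d=2$, and let $(u,\nu)$ be admissible for the rescaled equation.
\begin{itemize}
\item[(i)] If $\ve$ is small enough and $t\doteq2+\I(\nu)\le L^3$, then $L^2\Ha(u,\nu)\le\pi ML+C\ln t$.
\item[(ii)] For a fixed $\nu\in\M_0$, one has $\liminf_{\ve\to0}\bigl(L^2\Ha(u,\nu)-\pi ML\bigr)\ge M\Ca(\nu)$.
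\end{itemize}
\end{lemma}

\begin{proof}
{\bf 1.} Let $G_t$ be the value of $G$ at $|y|=t$. Since $|\nabla G|\le2/|y|$ for $|y|>1$, we have $G_t\ge L-2\ln t\ge L/2$. By (\ref{P}), $G\ge G_t$ on $B_t$. The function $\phi\doteq(1-G/G_t)_+$ thus satisfies $\phi\le\frac4L\ln_+(|y|/t)$ and $1-\phi=\min\{1,G/G_t\}$. Therefore
$$L^2Q(\phi)\le\frac{\pi L^3}{(L-2\ln t)^2}+16\int\ln_+^2(|y|/t)\,d\nu .$$
The last integral is bounded because of (\ref{tail}). By (\ref{Q}), this proves (i).

\step2 Now fix $\nu$, and write $v\doteq M-u$ and $\Ha\doteq\Ha(u,\nu)$. By (i), $\Ha\le C/L$. By (\ref{Mu}) and (\ref{fk}),
\bel{rem}
\|\nabla v\|_{L^2}^2\le M\Ha,\qquad\qquad\Ha\ge MQ(u/M)-C\ve^2\int v^3dy .
\eeq
To estimate the remainder we use the planar Gagliardo--Nirenberg inequality
$$\int v^p\,dy\le C\|v\|_{L^1}\|\nabla v\|_{L^2}^{p-1},\qquad p=3,4 .$$
From $v\le C(f(u)+v^3)$ we get $\ve^2\|v\|_{L^1}\le C\Ha+C\Ha\,\ve^2\|v\|_{L^1}$. Hence $\ve^2\|v\|_{L^1}\le C\Ha$ for small $\ve$. Testing the equation with $v_s\doteq\min\{v,s\}$ gives $\|\nabla v_s\|_{L^2}^2\le s\Ha$. Since $v^3\le v_s^3+v^4/s$, the choice $s=\Ha^{1/4}$ yields
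\bel{rem2}
\ve^2\int v^3dy\le C\Ha\bigl(s\Ha+\Ha^{3/2}/s\bigr)\le C\Ha^{9/4}=o(L^{-2}).
\eeq

\step3 Apply (\ref{QQ}) with $z\doteq G-Lv/M$, observing that $\|\nabla z\|_{L^2}\le C\sqrt L$. Let $\zeta\in C_c^\infty(\R^2)$ be equal to 1 on the support of $\nu$. By (\ref{P}) and Lemma~\ref{l:cap},
$$L^2Q(u/M)-\pi L\ge\F(z+\zeta P,\nu)-o(1)\ge\Ca(\nu)-o(1).$$
Together with (\ref{rem}) and (\ref{rem2}), this proves (ii).
\end{proof}

\begin{theorem}\label{t:2}
Let $d=2$, and in (\ref{resc}) choose
$$R=R_\sigma\doteq\frac{\sigma^{1-\alpha}}{(\alpha-\frac12)^2\ln^2\sigma}.$$
Then $V_\infty$ is finite, and as $\sigma\to\infty$
\bel{V2}
V(\sigma)=\sigma\left(\frac{\pi M}L+\frac{V_\infty+o(1)}{L^2}\right),\qquad\qquad L\sim(\alpha-\tfrac12)\ln\sigma .
\eeq
If $\sigma_n\to\infty$ and $\mu_n$ is optimal for (OPR$_{\sigma_n}$), then (\ref{conv}) holds along a subsequence, for some optimal solution $\nu$ of (OPR$_\infty$).
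\end{theorem}

\begin{proof}
{\bf 1.} Since $\alpha>1/2$, we have $\ve\to0$ and $\kappa_\sigma\doteq L^2\sigma^{\alpha-1}R_\sigma\to1$. By (\ref{pay}), a rescaled optimal pair $(u,\nu)$ maximizes
$$L^2\Ha(u,\nu)-\pi ML-\kappa_\sigma\I(\nu).$$
The maximum is $\widetilde V(\sigma)\doteq L^2V(\sigma)/\sigma-\pi ML$. By Lemma~\ref{l:2d}(ii),
\bel{low2}
\liminf_{\sigma\to\infty}\widetilde V(\sigma)\ge V_\infty>-\infty .
\eeq
The last inequality holds because the arc length measure on $\Sigma$ has $\Ca\ge-\pi$.

By (\ref{ap2}), an optimal $\nu$ satisfies $\I(\nu)\le CL^2$. Lemma~\ref{l:2d}(i) then gives $-C\le C\ln(2+\I(\nu))-\kappa_\sigma\I(\nu)$. For large $\sigma$ we conclude that
\bel{b2}
\I(\nu)\le C,\qquad\qquad|L^2\Ha(u,\nu)-\pi ML|\le C .
\eeq

\step2 The bound on the radius provided by (\ref{ap2}) is now too weak. To improve it, we show that $u$ is of order $1/L$ near the root. Set
$$w(y)\doteq1+\ln(1+|y|),\qquad\qquad\tau(t)\doteq\int_{B_t^c}w^2\,d\nu .$$
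By (\ref{tail}) and (\ref{b2}), $\tau(t)\to0$ as $t\to\infty$, uniformly in $\sigma$. For $0<t\le\infty$, let $\nu_t\doteq\nu|_{B_t}$ and let $u_t\ge u$ be given by (H1), with $u_\infty=u$. Write $\Ha_t\doteq\Ha(u_t,\nu_t)$ and $A_t\doteq\|u_t/w\|_{L^\infty}$. By quasi-continuity, $u_t\le A_tw$ also holds $\nu$-almost everywhere. By Lemma~\ref{l:2d}(i), $\Ha_t\le C/L$.

Because of (\ref{fk}), we have $(-\Delta+\omega^2)(M-u_t)\ge u_t\nu_t$. Calling $\bar\xi$ the reflection of $\xi$ across $\partial\Omega$, the Neumann Green function of this operator is
$$\frac{K_0(\omega|y-\xi|)+K_0(\omega|y-\bar\xi|)}{2\pi}\ge\frac{L-C-w(y)-w(\xi)}\pi .$$
It follows that
$$u_t(y)\le M-\frac{L\Ha_t}\pi+C\Ha_t\,w(y)+\int wu_t\,d\nu_t .$$
Fix $t_1$, independent of $\sigma$, such that $\tau(t_1)\le1/2$. Splitting the last integral at $|y|=t_1$, we bound it by $C\Ha_t+A_t/2$. Since $w\ge1$, this gives
\bel{At}
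A_t\le2\Bigl(M-\frac{L\Ha_t}\pi\Bigr)_++\frac CL .
\eeq

\step3 For $t=\infty$, (\ref{At}) and (\ref{b2}) yield $A_\infty\le C/L$. By (\ref{marg}),
$$\Ha_\infty-\Ha_t\le\frac{A_\infty A_t\,\tau(t)}{u_*}\le\frac CL\,A_t\,\tau(t).$$
Inserting this in (\ref{At}), we get $A_t\le C/L+C\tau(t)A_t$. Hence there is a constant $\tau_0>0$ such that $\tau(t)\le\tau_0$ implies $A_t\le C/L$, and so $L^2(\Ha_\infty-\Ha_t)\le C\tau(t)$. By the optimality of $\nu$,
\bel{It}
\I(\nu)-\I(\nu_t)\le C\int_{B_t^c}w^2\,d\nu\qquad\hbox{whenever }\tau(t)\le\tau_0 .
\eeq
By (\ref{coer}), the left hand side is at least $c_0\int_{B_t^c}|y|^{1/\alpha}d\nu$. For a large fixed $t$, this is possible only if $\nu(B_t^c)=0$. Thus $R(\nu)\le C$.

\step4 Given $\sigma_n\to\infty$, we can now assume that the rescaled optimal measures converge, $\nu_n\rightharpoonup\nu$. Let $\zeta\in C_c^\infty(\R^2)$ be equal to 1 on all their supports. For $z\in\mathcal Z$, use (\ref{Q}) and (\ref{QQ}) with $z-\zeta P$ in place of $z$. By (\ref{P}),
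$$L^2\Ha(u_n,\nu_n)-\pi ML\le M\F(z,\nu_n)+o(1)=M\F(z,\nu)+o(1).$$
Therefore $\limsup\widetilde V(\sigma_n)\le M\Ca(\nu)-\I(\nu)<\infty$. Together with (\ref{low2}), this proves (\ref{V2}) and the optimality of $\nu$.

In the plane, a function in $\mathcal Z$ can take any constant value on $\Sigma$ and have an arbitrarily small Dirichlet integral. Hence $\Ca(0)=-\infty$, and $\nu\ne0$. Finally, if $t_0>R(\nu)$ then $\int_{B_{t_0}^c}w^2d\nu_n\to0$. By (\ref{It}), the assumption of Lemma~\ref{l:rad} is satisfied, and the radii converge.
\end{proof}

\section{The optimal size, for all values of the parameters}

As in \cite[Section~5]{BPS}, given $a,b,c,\sigma>0$ we consider the problem
\bel{gen}
\hbox{maximize:}\quad\Ha(u,\mu)-c\,\I(\mu),\qquad\qquad\hbox{subject to:}\quad\sigma\Delta u+af(bu)-u\mu=0,
\eeq
with Neumann conditions on $\partial\Omega$. Define a length and a dimensionless diffusion coefficient by
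$$R_0\doteq\Bigl(\frac{a^{1-\alpha}}{b^\alpha c}\Bigr)^{1/\beta},\qquad\qquad\hat\sigma\doteq\frac\sigma{abR_0^2}.$$

\begin{proposition}\label{p:size}
There is a constant $C$, depending only on $d,\alpha,f$, such that every optimal measure for (\ref{gen}) satisfies
$$C^{-1}R_0\,\Phi(\hat\sigma)\le R(\mu)\le C\,R_0\,\Phi(\hat\sigma),\qquad\qquad
\Phi(s)\doteq\begin{cases}(1+s)^{(1-\alpha)/\gamma}&\hbox{if }d\ge3,\\[1mm](1+s)^{1-\alpha}/\ln^2(2+s)&\hbox{if }d=2.\end{cases}$$
\end{proposition}

\begin{proof}
{\bf 1.} The substitution $u(x)=b^{-1}\hat u(x/R_0)$, $\mu=abR_0^d\,\hat\mu^{R_0}$ transforms (\ref{gen}) into (OPR$_{\hat\sigma}$), with the payoff multiplied by $aR_0^d$. We can thus assume $a=b=c=1$. If the result fails, there are optimal measures $\mu_n$ for which $R(\mu_n)/\Phi(\sigma_n)$ tends to $0$ or to $\infty$. By Theorems~\ref{t:scale}, \ref{t:3} and \ref{t:2}, the $\sigma_n$ stay in a compact subset of $]0,\infty[\,$. By (\ref{ap2}), we must then have $R(\mu_n)\to0$. Since a point has zero capacity, (\ref{var}) implies $V(\sigma_n)\to0$.

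\step2 If $d\ge3$, this contradicts (\ref{low3}). If $d=2$, let $\nu$ be the arc length measure on $\Sigma$, and take $R=\ve\sqrt{\sigma_n}$ in (\ref{resc}). For a small fixed $\ve$, Lemma~\ref{l:2d}(ii) and (\ref{pay}) give $V(\sigma_n)\ge c_0/\ln(1/\ve)-C\ve>0$, uniformly in $n$. This is again a contradiction.
\end{proof}

\begin{remark}
Proposition~5.7 in \cite{BPS} states that $R(\mu)\le CR_0$ for all values of the parameters. For $\alpha<1$, this is correct and sharp when $\hat\sigma$ is bounded, but it fails as $\hat\sigma\to\infty$. Its proof, through Lemma~5.6 there, applies at all scales a bound on the harvest which is established only for radii larger than the diffusion length. The missing contribution is the term $\sigma t^{d-2}$ in (\ref{ap3}). In three dimensions, for example, the optimal radius is comparable to
$$\max\left\{\Bigl(\frac{a^{1-\alpha}}{b^\alpha c}\Bigr)^{\frac1{3\alpha-2}},\ \Bigl(\frac{\sigma^{1-\alpha}}{bc}\Bigr)^{\frac1\alpha}\right\}.$$
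With fast diffusion it is the regeneration rate $a$, rather than $\sigma$, that drops out.
\end{remark}

\begin{remark}
The results of Section~4 also describe large roots in a given soil. If $a=b=\sigma=1$ and $c\to0$, then $\hat\sigma=c^{2/\beta}\to0$. The radius is of order $c^{-1/\beta}$, while the scale of the microstructure is $R_0\,\ell_{\hat\sigma}=c^{1/(2-\beta)}$. Larger roots are therefore also finer: a root of radius $R$ has its microstructure at the scale $R^{-\beta/(2-\beta)}$.
\end{remark}

\begin{remark}
We do not know whether the ratio $(V(\sigma)-V(0))/\ell_\sigma^\beta$ has a limit as $\sigma\to0$. This seems to depend on the statistics of the thin branches in an optimal network, of which Lemma~\ref{l:prune} determines only the order of magnitude.
\end{remark}

\end{document}
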